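# Dynamic Power Allocation without Foresight: The Exact Capacity Margin for Lossless Transport Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When ramps and lines are limited, an allocation that is feasible now may leave no feasible allocation later. We determine how much extra capacity compensates for not knowing the future supply. The network is lossless, has $N$ nodes and $R$ suppliers, and its flows can be chosen freely, as in every radial network. All limits are fixed and symmetric about the initial operating point, and a central operator observes the current supply. We construct a causal policy that serves every supply sequence that can be served in hindsight. It needs the rate limits multiplied by $O(\log(R+1))$ and the capacities multiplied by $\gamma(R)$, the piecewise linear interpolation of $2+\log_2R$ between powers of two. Neither factor depends on the number of users, the topology, the limits or the horizon. For every $R$, the factor $\gamma(R)$ is the smallest that works on all networks, however large a finite rate factor is allowed. A second policy multiplies the rate limits by only $1+\varepsilon$ and the capacities by $O(\varepsilon^{-2}\log^3N\log(N/\varepsilon))$.

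## 1. Introduction

Renewable sources force a distribution system to commit to an allocation before it knows how the supply will evolve. Online methods perform one iteration per time step and bound their distance to a moving optimum [1], [2], [3]. Maros and Jaldén [1] point out that such a bound is not enough, since a small imbalance of the wrong sign can cause a blackout. Their ADMM scheme therefore meets the box and balance constraints at every step. This is possible because no constraint in their model links consecutive allocations. Physical units have ramp limits, and stored energy must travel over limited lines. Feasibility then depends on earlier decisions, and even an exact solver can reach a state from which it cannot continue.

We require, like [1], feasibility at every step. Unlike [1], we impose rate limits, we let the suppliers share users over a network, and we assume only that some feasible dispatch exists in hindsight. We ask by how much the limits must be enlarged for a causal operator to remain feasible.

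Li, Shetty, Poolla and Varaiya [4] call the cost of such an enlargement the *price of causality*. They bound it instance by instance through linear programs and compute it in special cases. On a single bus, causal policies lose nothing if stores only discharge [5], [6], whereas readiness to charge conflicts with readiness to discharge [7]. Kanoria, Montanari, Tse and Zhang [8] treat networks with random supply and obtain asymptotically optimal policies on one- and two-dimensional grids. Adversarial routing [9], [10] bounds buffers in terms of the network size and the burstiness of the traffic. To our knowledge, no earlier result compares a causal policy with a clairvoyant one, node by node, on arbitrary networks with arbitrary limits.

Our main contribution is the exact worst-case capacity factor for lossless transport networks with fixed symmetric limits. With $R$ suppliers it equals

$$\gamma(R)\triangleq 1+\lfloor\log_2R\rfloor+R\,2^{-\lfloor\log_2R\rfloor},\tag{1}$$

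that is, $2,\,3,\,3.5,\,4$ for $R=1,2,3,4$. Each doubling of the number of suppliers adds one copy of the capacity, while additional users add nothing. Theorem 1 attains (1) with a logarithmic rate factor, and Theorem 3 shows that (1) cannot be lowered. Theorem 2 shows that the rate margin can be made arbitrarily small if a capacity factor polylogarithmic in $N$ is accepted.

Several tools are borrowed. Averaging over hierarchies is Räcke's approach to oblivious routing [11]. The random hierarchy is that of [12], [13], with centers restricted to terminals as in [14]. Splitting a signal by nested approximations was suggested by the fundamental lemma of interpolation theory [15]. The lower bound follows the hide-and-reveal pattern of gradient clock synchronization [16], [17], a problem close to ours on a uniform path. Theorem 2 combines max-weight control [18] with approximate routing of a residual, as in [19]; its weights are nested across time scales in the spirit of [20].

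## 2. Problem Formulation and Algorithms

Consider a graph $(V,E)$ with $N$ nodes and a set $\mathcal R\subseteq V$ of $R\ge1$ suppliers. Node $v$ has a capacity $c_v$ and line $e$ has a rate limit $u_e$. A *supply* is a finite or infinite sequence $\mathbf P^{[k]}\in\mathbb R^V$ that vanishes outside $\mathcal R$. A *dispatch* is a sequence of flows $\mathbf F^{[k]}\in\mathbb R^E$. Both are zero at $k=0$. The resulting allocation is

$$\mathbf p^{[k]}=\mathbf P^{[k]}-\operatorname{div}\mathbf F^{[k]},\tag{2}$$

where $(\operatorname{div}\mathbf F)_v$ is the net flow out of $v$. The balance constraint $\sum_vp_v^{[k]}=\sum_vP_v^{[k]}$ is built into (2). A dispatch is *$(\gamma,\alpha)$-feasible* if, for all $k$, $v$ and $e$,

$$|p_v^{[k]}|\le\gamma c_v,\qquad |F_e^{[k]}-F_e^{[k-1]}|\le\alpha u_e.\tag{3}$$

A policy is *causal* if $\mathbf F^{[k]}$ depends only on $\mathbf P^{[1]},\dots,\mathbf P^{[k]}$.

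The model has two readings. On a star whose center is a supplier of zero capacity, (2) and (3) are the balance and box constraints that [1] imposes for one supplier, with fixed boxes and with ramp limits added. Other graphs let suppliers share users. Alternatively, $p_v$ is stored energy, $\mathbf P$ and $\mathbf F$ are cumulative injected and transmitted energy, and $u_e$ is a power limit. Every node with an uncertain net injection then counts as a supplier.

For $A\subseteq V$ we write $x(A)=\sum_{v\in A}x_v$, and $u(\partial A)$ is the sum of $u_e$ over the lines leaving $A$. The projection of $y$ onto $[a,b]$ is $[y]_a^b$. A sequence has *speed* $m$ if its increments are at most $m$ in absolute value. The *$m$-follower* of a sequence $y$ with $y^{[0]}=0$ is

$$z^{[0]}=0,\qquad z^{[k]}=\big[y^{[k]}\big]_{z^{[k-1]}-m}^{z^{[k-1]}+m}.$$

We denote by $z_A$ the $u(\partial A)$-follower of $P(A)$. It is the operator's estimate of what a clairvoyant would have exported from $A$.

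Estimates for different sets need not add up, so we reconcile them on a *hierarchy*. This is a finite sequence of levels, each a family of disjoint *clusters* $A\subseteq V$, with the following properties:

- Every cluster contains a supplier, and every level covers all suppliers.
- The top level is $\{V\}$, and the bottom level consists of the *leaves* $\{s\}$, $s\in\mathcal R$.
- Every cluster below the top lies in a cluster one level up, its parent.

A set that occurs at several levels counts as several clusters. For each non-leaf cluster $A$ we fix a child $A'$ of largest capacity, called *heavy*. The other children are *light*. Put $w_A=c(A\setminus A')$, and $w_A=c(A)$ for a leaf.

A *design* consists of a hierarchy, a portal node in each cluster, a simple path between each pair of nodes, and reservations $r_{A,v}\ge0$, $v\in A$, such that

$$\sum_{v\in A}r_{A,v}=2w_A,\qquad \sum_{A\ni v}r_{A,v}\le\gamma(R)\,c_v.\tag{4}$$

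Designs are chosen once, before any supply is observed.

---

**Algorithm 1** Hierarchical allocation (step $k$)

1. Observe $\mathbf P^{[k]}$ and update $z_A$ for every cluster. Set $G_A=0$ for the top cluster.
2. Visit the non-leaf clusters $A$ from the top down. Set $G_C=z_C$ for each light child $C$, and
$$Y_A=G_A-\sum_{C\text{ light}}G_C,\qquad G_{A'}=[z_{A'}]_{Y_A-2w_A}^{Y_A+2w_A},\qquad X_A=G_{A'}-Y_A.\tag{5}$$
3. For each leaf $A=\{s\}$ set $X_A=P_s-G_A$.
4. Let $\mathbf F^{[k]}$ be the sum of the following path flows. Each cluster $A$ below the top sends $G_A$ from its portal to the portal of its parent. Each cluster with $w_A>0$ sends $X_Ar_{A,v}/(2w_A)$ from its portal to each $v\in A$.

---

Here $G_A$ is what cluster $A$ exports and $X_A$ is what it keeps. The projection in (5) is what makes the capacity factor exact. It charges a cluster only for the capacity outside its heavy child and yet, as Lemma 3 shows, does not degrade the estimate.

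## 3. Feasibility Statement

We work under three assumptions.

**Assumption 1 (Fixed limits).** The numbers $c_v\ge0$ and $u_e>0$ are constant in time and known to the operator.

**Assumption 2 (Transport network).** The graph is simple and connected, $N\ge2$, and flows are constrained only by (2) and (3).

**Assumption 3 (Feasibility in hindsight).** The supply admits a $(1,1)$-feasible dispatch $\mathbf F^\star$, with allocation $\mathbf p^\star$.

Assumption 1 allows the limits to differ by any number of orders of magnitude. By (3), each box is centered at the initial operating point.

Assumption 2 holds for lossless radial networks and for lossless meshed networks with controllable flows. It excludes meshed networks governed by Kirchhoff's voltage law.

Assumption 3 replaces the feasibility and bounded dynamics assumptions of [1]. The dispatch $\mathbf F^\star$ may depend on the whole future and is never shown to the operator.

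We need three lemmas before the main statement.

**Lemma 1.** *Let $z$ be the $m$-follower of $y$.*

*(a) If $g$ has speed $m$ and $|y-g|\le b$ at all times, then $|z-g|\le b$ at all times.*

*(b) If $|y^{[k]}-y^{[l]}|\le b+m(k-l)$ for all $l\le k$, then $|z-y|\le b$ at all times.*

*Proof.* Since $z^{[k]}\le\max\{y^{[k]},z^{[k-1]}-m\}$, induction gives $z^{[k]}\le\max_{l\le k}\{y^{[l]}-m(k-l)\}$. The right side is at most $g^{[k]}+b$ in case (a) and $y^{[k]}+b$ in case (b). The lower bounds are symmetric. ∎

Formula (1) defines $\gamma(x)$ for all real $x\ge1$. This function is increasing, concave and linear between consecutive integers. It satisfies $\gamma(1)=2$ and $\gamma(2x)=\gamma(x)+1$.

**Lemma 2.** *Every hierarchy admits reservations that satisfy (4).*

*Proof.* Let $R_A$ be the number of suppliers in $A$. We claim that the sum of $2w$ over $A$ and its descendants is at most $\gamma(R_A)c(A)$. For a leaf this is an equality. For $c_1\ge c_2\ge0$, $R_1,R_2\ge1$ and $R_0=R_1+R_2$, monotonicity and concavity give

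$$c_1\gamma(R_1)+c_2\gamma(R_2)+2c_2\le(c_1-c_2)\gamma(R_0)+2c_2\big(\gamma(R_0/2)+1\big)=(c_1+c_2)\gamma(R_0).$$

For a non-leaf cluster, start from the heavy child and use this inequality to add the light children one at a time. Each node $v\in A$ that lies in no child adds a further $2c_v\le\gamma(R_A)c_v$. The claim follows by induction.

Now make the reservations level by level from the bottom. When $A$ is reached, only its descendants have reserved capacity inside $A$. By the claim, at least $2w_A$ of the total $\gamma(R)c(A)$ is still free. ∎

**Lemma 3.** *For any design, Algorithm 1 gives $|p_v^{[k]}|\le\gamma(R)c_v$ for all $v$ and $k$ if either Assumption 3 holds or every cluster $A$ satisfies*

$$|P^{[k]}(A)-P^{[l]}(A)|\le c(A)+(k-l)\,u(\partial A)\quad\text{for all }l\le k.\tag{6}$$

*Proof.* Put $\mathbf g=\operatorname{div}\mathbf F^\star$ in the first case, so that $g(A)$ has speed $u(\partial A)$. Put $\mathbf g=\mathbf P$ in the second. In both cases $|P_v-g_v|\le c_v$ for all $v$, and Lemma 1 gives

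$$|z_A-g(A)|\le c(A).\tag{7}$$

We show from the top down that $|G_A-g(A)|\le c(A)$. For the top cluster and for light children this is (7), since $z_V=0$.

Suppose that the bound holds for a non-leaf cluster $A$. Let $A_0$ be the set of its nodes that lie in no child. It contains no supplier, so $|g(A_0)|\le c(A_0)$. From $g(A')=g(A)-\sum_{C\text{ light}}g(C)-g(A_0)$ we obtain

$$|Y_A-g(A')|\le c(A)+w_A=c(A')+2w_A.$$

Together with (7), this yields

$$G_{A'}\le\max\{z_{A'},\,Y_A-2w_A\}\le g(A')+c(A').$$

The lower bound is symmetric, which completes the induction.

For a leaf, $|X_A|\le|P_s-g_s|+|g_s-G_A|\le2w_A$. For the other clusters, $|X_A|\le2w_A$ by (5). Each cluster passes on exactly what it receives from its children, or from its supplier, namely $G_A+X_A$. Hence $p_v=\sum_{A\ni v,\,w_A>0}X_Ar_{A,v}/(2w_A)$, and (4) gives the result. ∎

Let $H_R=\sum_{t=1}^R1/t$. We have not optimized the constant in the rate factor below.

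**Theorem 1.** *Under Assumptions 1 and 2 there is a deterministic causal policy that is $(\gamma(R),\,231H_R)$-feasible for every supply satisfying Assumption 3. It is a fixed convex combination of at most $|E|+1$ copies of Algorithm 1.*

*Proof.* By Lemma 3, every design meets the capacity bound, and so does every convex combination. The rate bound takes three parts. Part 1 bounds the line loads of one design, Part 2 finds a good design for given line lengths, and Part 3 combines designs.

*Part 1:* Put $m_A=0$ for the top cluster, $m_C=u(\partial C)$ for each light child, and

$$m_{A'}=m_A+\sum_{C\text{ child of }A}u(\partial C)$$

for each heavy child. By (5), $G_{A'}$ is the median of $z_{A'}$ and $Y_A\pm2w_A$. A median of sequences of speed $m$ has speed $m$, so by induction $G_A$ has speed $m_A$. For a non-leaf cluster, $X_A=\sum_CG_C-G_A$ has speed $m_A+\sum_Cm_C$, where $C$ runs over all children. The amount $X_A$ of a leaf uses no line.

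Let $L_e$ be the sum, over the path flows in Step 4 that use $e$, of the resulting speed bounds. Then $F_e$ has speed $L_e$ for every supply. We call $\mathbf L$ the load of the design.

Give the lines lengths $\ell_e>0$, with shortest-path distance $d$, and use shortest paths in the design. Number the levels upwards. Suppose that the clusters of level $j$ have $d$-diameter at most $2\rho_j$, where $\rho_{j+1}=2\rho_j$. Let $\sigma_j$ and $U_j$ be the sums of $m_A$ and of $u(\partial A)$ over level $j$. Then $\sigma_j\le\sigma_{j+1}+2U_j$, so $\sigma_j\le2\sum_{i\ge j}U_i$. Therefore

$$\boldsymbol\ell^T\mathbf L\le\sum_j2\rho_{j+1}(\sigma_{j+1}+2\sigma_j)\le10\sum_j\rho_j\sigma_j\le40\sum_j\rho_jU_j.\tag{8}$$

*Part 2:* Draw $\xi$ uniformly from $[0,1)$ and, independently, a uniformly random order of the suppliers. Put $\rho_j=2^{j+\xi}$ for $j_0\le j\le j_1$, where $2^{j_0+1}\le\min_e\ell_e$ and $2^{j_1}$ is at least the diameter of $V$.

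The label of a node at level $j$ is the first supplier within distance $\rho_j$ of it, or "none" if there is no such supplier. Group the nodes whose labels agree at all levels $j,\dots,j_1$. The groups that contain a supplier are the clusters of level $j$. Each lies within distance $\rho_j$ of its label. The top cluster is $V$ and the bottom clusters are the single suppliers, so this is a hierarchy to which (8) applies.

Fix a line $e=\{v,v'\}$. At level $j$ it leaves at most two clusters, and it leaves none unless the labels of $v$ and $v'$ differ at some level $i\ge j$. Its contribution to $\sum_j\rho_jU_j$ is thus at most

$$4u_e\sum_i\rho_i\,\mathbb 1\{\text{the labels differ at level }i\}.$$

List the suppliers as $s_1,\dots,s_R$ so that $d_t=\min\{d(s_t,v),d(s_t,v')\}$ is nondecreasing. Suppose that the labels differ at level $i$. Let $s_t$ be the first supplier, in the random order, with $d_t\le\rho_i$. It is within $\rho_i$ of only one endpoint, so $\rho_i\in[d_t,d_t+\ell_e)$. It also precedes $s_1,\dots,s_{t-1}$. For a fixed $t$, this last event has probability $1/t$ and is independent of $\xi$. For any interval $I\subset[0,\infty)$,

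$$\mathbb E\sum_i\rho_i\mathbb 1\{\rho_i\in I\}\le\int_{\mathbb R}2^x\,\mathbb 1\{2^x\in I\}\,dx=\frac{|I|}{\ln2}.$$

Summing over $t$ and $e$ and using (8), we find that some design satisfies

$$\boldsymbol\ell^T\mathbf L\le\alpha_0\,\boldsymbol\ell^T\mathbf u,\qquad\alpha_0=\frac{160H_R}{\ln2}<231H_R.\tag{9}$$

*Part 3:* Put $\alpha=231H_R$. Suppose that the convex hull of all loads misses the open convex set $\{\mathbf L:\mathbf L<\alpha\mathbf u\}$. Separation gives a nonzero $\boldsymbol\ell\ge0$ with $\boldsymbol\ell^T\mathbf L\ge\alpha\boldsymbol\ell^T\mathbf u$ for every design. But (9), applied to $\boldsymbol\ell+t\mathbf 1$ with $t>0$ small, gives a design with

$$\boldsymbol\ell^T\mathbf L\le\alpha_0(\boldsymbol\ell+t\mathbf 1)^T\mathbf u<\alpha\boldsymbol\ell^T\mathbf u,$$

a contradiction. Some convex combination of loads therefore lies below $\alpha\mathbf u$. By Carathéodory's theorem, $|E|+1$ terms suffice. The same combination of dispatches is the required policy. ∎

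Suppose that capacities and rate limits are bought at nonnegative linear prices so as to cover an arbitrary set of supplies. By Theorem 1, the price of causality in the sense of [4] is then at most $231H_R$ in our model.

The theorem also repairs an economic tracking method that violates the balance constraint. On a star, the mismatch $\bar{\mathbf P}-\mathbf P$ below is the imbalance of unknown sign discussed in [1].

**Corollary 1.** *Let Assumptions 1 and 2 hold. Let a causal method produce $\mathbf q=\bar{\mathbf P}-\operatorname{div}\bar{\mathbf F}$, where $\bar{\mathbf P}$ is a supply that may differ from $\mathbf P$. Let $\mathbf p^\star=\mathbf P-\operatorname{div}\mathbf F^\star$ be a target, such as the welfare optimum. Suppose that $\bar F_e$ and $F^\star_e$ have speed $u_e$, and that $|q_v-p_v^\star|\le\beta_v$ at all times, with $\beta_v$ known. Then a causal dispatch of the true supply has speeds $(1+462H_R)u_e$ and satisfies $|p_v-p_v^\star|\le(1+\gamma(R))\beta_v$.*

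*Proof.* The supply $\mathbf P-\bar{\mathbf P}=(\mathbf p^\star-\mathbf q)+\operatorname{div}(\mathbf F^\star-\bar{\mathbf F})$ satisfies Assumption 3 with capacities $\beta_v$ and rate limits $2u_e$. Serve it by Theorem 1 and add the resulting dispatch to $\bar{\mathbf F}$. ∎

Lines are often harder to reinforce than storage. Our second statement removes almost all of the rate margin. A rate factor below one is impossible in general, as two suppliers joined by a permanently saturated line show.

**Theorem 2.** *Under Assumptions 1 and 2, for each $\varepsilon\in(0,1]$ there is a deterministic causal policy that is $(\gamma,1+\varepsilon)$-feasible for every supply satisfying Assumption 3, where*

$$\gamma=O\big(\varepsilon^{-2}\log^3N\,\log(N/\varepsilon)\big)$$

*with an absolute implied constant.*

The policy uses the original rate limits to imitate $\mathbf F^\star$ across polynomially many cuts, and passes what remains to Theorem 1. The difficulty is that the time constants $c(A)/u(\partial A)$ of these cuts can be arbitrarily far apart. We isolate it as follows.

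Let $\mathcal K=\{\mathbf f:|f_e|\le u_e\text{ for all }e\}$, and let $a_1,\dots,a_M$ be linear functionals with $|a_i|\le1$ on $\mathcal K$. The hidden dispatch $\mathbf F^\star$ has increments in $\mathcal K$. The operator observes sequences $y_i$ of speed $1$ with $y_i^{[0]}=0$ and $|y_i-a_i(\mathbf F^\star)|\le\tau_i$, where the $\tau_i>0$ are known. We extend $y_i$ and $\mathbf F^\star$ to real times by linear interpolation. For $\delta\in(0,1]$ put

$$\eta=\delta/25,\qquad K=60/\delta,\qquad b=\ln(100M/\delta).$$

Given a flow $\mathbf F(t)$ with $\mathbf F(0)=0$, let $e_i=y_i-a_i(\mathbf F)$ and define

$$Q_i(t)=\max_{0\le s\le t}\{e_i(t)-e_i(s)-\delta(t-s)\},\tag{10}$$

$$\theta_i=\eta Q_i/\tau_i-b+\nu(K\tau_i),\qquad\nu(\tau)=\max\big(\{0\}\cup\{\theta_i:\tau_i\ge\tau\}\big).\tag{11}$$

The recursion (11) is evaluated in order of decreasing $\tau_i$. Each constraint is thus weighted relative to those that are much slower.

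---

**Algorithm 2** Multi-scale imitation (step $k$)

1. Observe the $y_i^{[k]}$. Divide $[k-1,k]$ into equal substeps of length at most $\min_i\tau_i/6$.
2. At the start of each substep, choose $\mathbf f\in\mathcal K$ that maximizes $\sum_i\exp(\theta_i)\,a_i(\mathbf f)$. Advance $\mathbf F$ with velocity $\mathbf f$ during the substep.
3. Output $\mathbf F^{[k]}=\mathbf F(k)$.

---

**Lemma 4.** *Algorithm 2 is causal and has increments in $\mathcal K$. It keeps $Q_i(t)\le Z_0\tau_i$ for all $i$ and $t$, where $Z_0=O(\delta^{-2}\log(2M/\delta))$ depends only on $M$ and $\delta$.*

*Proof.* The first two claims are immediate. Fix a finite horizon and let $Z$ be the largest value of $Q_i(t)/\tau_i$ on it, over all $i$. All functions below are Lipschitz on this horizon, and derivatives are taken almost everywhere.

*Part 1:* Each $Q_i$ is $3$-Lipschitz. Since $K\ge2$, induction in (11) shows that $\theta_i$ is $(6\eta/\tau_i)$-Lipschitz and that $\nu(\tau)$ is $(6\eta/\tau)$-Lipschitz in time. If $\tau_i\ge\tau$, then $\theta_i\le\eta Z+\nu(K\tau)$. Hence

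$$0\le\nu(\tau)-\nu(K\tau)\le\eta Z.\tag{12}$$

Put

$$n_i=y_i-a_i(\mathbf F^\star),\qquad W_i=\exp(\theta_i-\eta n_i/\tau_i),\qquad\psi_i=a_i(\dot{\mathbf F}^\star-\dot{\mathbf F})\in[-2,2].$$

With the weights used in Step 2, the weighted sum of the $\psi_i$ is nonpositive, because $\dot{\mathbf F}^\star\in\mathcal K$. Those weights are within a factor $e^{2\eta}$ of the $W_i$. Therefore

$$\sum_iW_i\psi_i\le2(e^{2\eta}-1)\sum_iW_i\le5\eta\sum_iW_i.\tag{13}$$

Where $Q_i>0$ we have $\dot Q_i-\dot n_i=\psi_i-\delta$. Where $Q_i=0$ we have $\dot Q_i-\dot n_i=-\dot n_i\le2$. In both cases

$$\dot Q_i-\dot n_i\le\psi_i-\delta+5\cdot\mathbb 1\{Q_i=0\}.\tag{14}$$

*Part 2:* Fix an index $j$. Put $\tau=K\tau_j$, $J=\{i:\tau_i<\tau\}$, and

$$S=\sum_{i\in J}W_i,\qquad\Phi=e^{-\nu(K\tau)}\sum_{i\in J}\tau_iW_i,\qquad D=\nu(\tau)-\nu(K\tau).$$

By (14) and the Lipschitz bounds on $\nu(K\tau_i)$ and $\nu(K\tau)$,

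$$\frac{e^{\nu(K\tau)}}{\eta}\,\dot\Phi\le\sum_{i\in J}W_i\psi_i-\delta S+\frac{12}{K}S+5\sum_{i\in J,\;Q_i=0}W_i.\tag{15}$$

The weights outside $J$ sum to at most $2Me^{\nu(\tau)}$. By (13), the first term of (15) is then at most $5\eta S+6Me^{\nu(\tau)}$.

For every $i$ we have $e^{\nu(K\tau_i)}\le e^{\nu(\tau)}+e^\eta S$. Thus $Q_i=0$ implies $W_i\le2e^{-b}(e^{\nu(\tau)}+S)$, and the last term of (15) is at most $\frac{\delta}{10}(e^{\nu(\tau)}+S)$.

Since $5\eta=12/K=\delta/5$, the right side of (15) is at most $-\delta S/2+7Me^{\nu(\tau)}$. Using $\Phi\le\tau e^{-\nu(K\tau)}S$, we obtain

$$\dot\Phi\le-\kappa\Phi+7\eta Me^{D},\qquad\kappa=\frac{\eta\delta}{2\tau}.\tag{16}$$

*Part 3:* The function $D$ is $(12\eta/\tau)$-Lipschitz and lies in $[0,\eta Z]$ by (12). We average the two resulting upper bounds on $D(s)$, with weights $\lambda=\delta/48$ and $1-\lambda$ respectively. For $s\le t$ this gives

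$$D(s)\le D(t)+(1-\lambda)\eta Z+\kappa(t-s)/2.$$

Since $\Phi(0)\le M\tau e^{-b}\le\tau$, integrating (16) yields

$$\Phi(t)\le\frac{29M\tau}{\delta}\exp\big(D(t)+(1-\lambda)\eta Z\big).$$

The term $i=j$ alone gives $\Phi(t)\ge\tau_j\exp\big(\eta Q_j(t)/\tau_j-\eta-b+D(t)\big)$. The factor $e^{D(t)}$ cancels, and so

$$\eta Q_j(t)/\tau_j\le\eta+b+\ln(29MK/\delta)+(1-\lambda)\eta Z.$$

Maximizing over $j$ and $t$ gives $Z\le Z_0\triangleq\big(\eta+b+\ln(29MK/\delta)\big)/(\lambda\eta)$, whatever the horizon. ∎

*Proof of Theorem 2.* Suppose first that all $c_v>0$. Take the designs of Theorem 1 with every node declared a supplier. The clusters of one hierarchy are pairwise nested or disjoint, so they form fewer than $2N$ distinct sets. Since $|E|+1\le N^2/2$, at most $N^3$ sets occur in all.

For each such set $A\ne V$ and each sign, put

$$a(\mathbf f)=\pm\frac{(\operatorname{div}\mathbf f)(A)}{u(\partial A)},\qquad y=\pm\frac{z_A}{u(\partial A)},\qquad\tau=\frac{c(A)}{u(\partial A)}.$$

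By (7), these $M\le2N^3$ triples meet the hypotheses of Lemma 4, and $|z_A-P(A)|\le2c(A)$. Run Algorithm 2 with $\delta=\varepsilon/(231H_N)$, and let $\tilde{\mathbf P}=\mathbf P-\operatorname{div}\mathbf F$. Lemma 4 and (10) give

$$|\tilde P^{[k]}(A)-\tilde P^{[l]}(A)|\le(Z_0+4)\,c(A)+\delta(k-l)\,u(\partial A).$$

This also holds for $A=V$, since $\tilde P(V)=p^\star(V)$. It is condition (6) for capacities $(Z_0+4)\mathbf c$ and rate limits $\delta\mathbf u$.

Reservations scale with $\mathbf c$ and loads scale with $\mathbf u$, so the same designs serve these scaled limits. Applied to $\tilde{\mathbf P}$, their combination gives a causal dispatch $\tilde{\mathbf F}$ of speeds $\varepsilon u_e$. By Lemma 3, $\mathbf F+\tilde{\mathbf F}$ is $(\gamma(N)(Z_0+4),\,1+\varepsilon)$-feasible, and $\gamma(N)(Z_0+4)$ has the stated order.

If some capacities vanish, apply this result to $c_v+1/n$ for $n=1,2,\dots$. Causal policies with increments in $(1+\varepsilon)\mathcal K$ form a compact set under pointwise convergence. Any cluster point of the resulting policies satisfies (3) with the original capacities. ∎

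## 4. Worst-Case Instances

We now show that the capacity factor of Theorem 1 is needed already on a single feeder.

**Theorem 3.** *Let $R\ge1$, $\gamma<\gamma(R)$ and $\alpha<\infty$. There is a path with $R$ suppliers and one further node, satisfying Assumptions 1 and 2, on which no causal policy is $(\gamma,\alpha)$-feasible for all supplies satisfying Assumption 3.*

*Proof.* Part 1 builds the network and the supply. Part 2 verifies Assumption 3, and Part 3 shows that the policy fails.

*Part 1:* Take the path $0,1,\dots,R$, with suppliers $1,\dots,R$ and $c_0=1$. Split the interval of suppliers recursively into two halves whose sizes differ by at most one, down to single nodes. The whole interval has depth $0$, and all depths are at most $h=\lceil\log_2R\rceil$. A single supplier at depth $j$ gets capacity $2^{-j}$, so every interval of depth $j$ has total capacity $2^{-j}$.

For a large integer $\Lambda$, put $T_j=\Lambda^{h+1-j}$. The line $\{0,1\}$ gets rate limit $1/T_0$. The line between the halves of an interval of depth $j-1$ gets rate limit $1/T_j$.

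Fix a causal policy. For an interval $I$ let

$$\Psi(I)=\frac{p(I)}{c(I)}+\gamma(|I|).$$

The supply is constant except for single-step changes, which we call pulses.

- *Phase 0.* Let $I=\{1,\dots,R\}$ and wait $T_0$ steps. We may assume that $p(I)\ge0$ at this point; otherwise reverse all signs. Then add $c_v$ to $P_v$ for every $v\in I$.
- *Phase $j\ge1$, while $|I|\ge2$.* Wait $T_j$ steps and select the half of $I$ with the larger $\Psi$. Add $c_v$ to $P_v$ on that half and subtract $c_v$ on the other. The selected half becomes $I$.
- *Last step.* Once $I=\{s\}$, add $c_s$ to $P_s$ in the next step.

*Part 2:* A clairvoyant begins each phase with $p_v^\star=0$ at all suppliers. During the wait it uses constant increments to move $p_v^\star$ to the negative of the coming pulse. In phase $0$, node $0$ absorbs the total amount $1$. In phase $j\ge1$ the two halves compensate each other, so only lines between nodes of the interval being split are used. In phase $j\ge0$, each line used carries a total of at most $1$ and has rate limit at least $1/T_j$. The pulse returns the suppliers to zero, and the last step gives $p_s^\star=c_s$. Thus Assumption 3 holds.

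*Part 3:* We follow $\Psi$ of the current interval. Just before the first pulse, $\Psi\ge\gamma(R)$, and that pulse adds $1$.

The two halves of $I$ have equal capacity, and the mean of their values of $\gamma$ is $\gamma(|I|/2)=\gamma(|I|)-1$. Selecting the better half therefore lowers $\Psi$ by at most $1$, which the following pulse restores. The last pulse adds another $1$.

The only other changes come from flows across the boundary of $I$. Counting from its first pulse, an interval of depth $j$ is current for at most $2T_{j+1}$ steps. It has at most two boundary lines, each with rate limit at most $1/T_j$. If the policy respects the rate factor $\alpha$, these flows change $\Psi$ by at most $4\alpha2^j/\Lambda$.

At the end, $\Psi=p_s/c_s+2$. Summing over $j\le h$ gives

$$\frac{p_s}{c_s}\ge\gamma(R)-\frac{2^{h+3}\alpha}{\Lambda},$$

which exceeds $\gamma$ when $\Lambda$ is large. ∎

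Randomization does not help, since the mean of an almost surely feasible policy is a deterministic feasible policy. If capacities and rate limits must be scaled by a common factor, Theorems 1 and 3 show that its worst-case value is $\Theta(\log(R+1))$.

## 5. Conclusions

We have studied always-feasible allocation when rate limits make feasibility depend on the past. On lossless transport networks with fixed symmetric limits, the worst-case capacity factor that replaces foresight is exactly $\gamma(R)$. It is set by the number of uncertain suppliers alone. A rate factor of $1+\varepsilon$ suffices if the capacity factor may be polylogarithmic in $N$.

Like the feasible scheme of [1], our policies use a central operator, and we have not studied the cost of computing the designs. It remains open whether a capacity factor $O(\log(R+1))$ and a constant rate factor can be attained together, and whether similar bounds hold under Kirchhoff's voltage law.
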